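# Quadratic Convergence Without Constraint Qualifications in Euclidean Distance Matrix Optimization and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods for Euclidean distance matrix (EDM) optimization converge quadratically at strongly regular solutions, but strong regularity can be lost when some distances are fixed or missing. We show that quadratic convergence can be obtained without it. For every linear semidefinite program that has an optimal solution, path following and Gauss–Newton steps produce a point within $2^{-2^k}$ of the optimal set for all sufficiently large $k$. The cost is $k$ times a polynomial number of exact arithmetic operations. We assume no Slater condition, nondegeneracy, strict complementarity, uniqueness or error bound. The threshold for $k$ depends on the data and may be large. The key fact is that the subspaces along which a central path decays always form a regular root of a cubic system of polynomial size. The result applies to the nearest EDM problem, stress minimization and maximum variance unfolding on connected graphs, with any nonnegative weights and any feasible set of fixed distances.

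**Keywords** Euclidean distance matrices · semidefinite programming · constraint nondegeneracy · strict complementarity · quadratic convergence

**Mathematics Subject Classification (2020)** 90C22 · 90C51 · 49M15

## 1 Introduction

Two theories explain fast local convergence in semidefinite programming (SDP). Interior-point methods can be made superlinear under strict complementarity [12, 15]. Semismooth and smoothing Newton methods are quadratic under strong regularity, which requires constraint nondegeneracy [4, 17].

Guo, Qi and Zhang [9] characterized strong regularity for EDM optimization. They verified it for the nearest EDM problem with positive weights, and for stress minimization with positive weights and dissimilarities. They asked whether nondegeneracy survives when distances are fixed, and whether Newton or interior-point methods can be developed for the stress.

Behind these questions lies a more basic one: which problems admit a quadratically convergent method whose steps have polynomial cost? We prove that, in exact arithmetic, every SDP with an optimal solution does.

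### 1.1 Formulation

Let $\mathcal D^N$ be the cone of matrices of squared distances among $N$ points. We consider

$$\min\ f(D)\quad\text{s.t.}\quad D\in\mathcal D^N,\qquad D_{ij}=b_{ij}\ \text{ for }\{i,j\}\in F. \tag{1.1}$$

For weights $W_{ij}\ge0$ and dissimilarities $\delta_{ij}\ge0$, the objective is one of

$$f_1=\sum_{i<j}W_{ij}(D_{ij}-\delta_{ij}^2)^2,\qquad f_2=\sum_{i<j}W_{ij}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2,\qquad f_3=f_1-\frac1{2N}\sum_{i<j}D_{ij}.$$

These give the nearest EDM problem, stress minimization and maximum variance unfolding (MVU). Each can be written as an SDP

$$\min\ c^Tx\quad\text{s.t.}\quad A(x):=A_0+\textstyle\sum_i x_iA_i\succeq0, \tag{1.2}$$

where we take $A_1,A_2,\dots$ to be linearly independent. Problem (1.2) reduces in turn to a homogeneous problem:

$$\text{given a subspace }L\subseteq\mathcal S^n,\text{ find a matrix of maximum rank in }L\cap\mathcal S^n_+. \tag{1.3}$$

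### 1.2 Two Motivating Examples

**(a) Fixed distances destroy nondegeneracy.** Let $N=4$, let $F$ be a four-cycle, and let $b_{ij}=1$. The regular tetrahedron is feasible, so Robinson's constraint qualification holds. The collinear configuration $(0,1,2,1)$ is also feasible.

At this configuration, the tangent cone used in [9] has a lineality space of dimension seven. There are eight independent equations: four for the diagonal and four for the distances. Hence nondegeneracy fails, and the first question of [9] has a negative answer.

**(b) Knowing the rank does not restore regularity.** Let

$$L=\{X\in\mathcal S^3:\ X_{33}=0,\ X_{22}=2X_{13}\}.$$

Then $L\cap\mathcal S^3_+$ is the ray through $\mathbf e_1\mathbf e_1^T$. Substituting $X=vv^T$ with $v=(1,s,t)$ gives $s^2=2t$ and $t^2=0$, a root of multiplicity four. For $t=s^2/2$, the residual has order $s^4$ and the error has order $s$. The same pattern in $\mathcal S^n$ gives multiplicity $2^{n-1}$. Examples of this kind are due to Sturm [21].

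### 1.3 Contribution

Our main result is Theorem 3. Given (1.2) and an integer $k$, an algorithm performs $k\cdot\mathrm{poly}(\text{dimensions})$ arithmetic operations and comparisons and returns a point $x^k$. If (1.2) has an optimal solution, then

$$\operatorname{dist}(x^k,\ \text{optimal set})\le2^{-2^k}\qquad\text{for all sufficiently large }k.$$

Theorem 2 bounds the threshold for (1.3) in terms of two parameters of a central path. Theorem 4 gives the consequence for (1.1).

The proof rests on Theorem 1. The rates at which the path decays define one chain of subspaces in $\mathbb R^n$ and another in $L$. The two chains satisfy cubic equations, and the Jacobian of these equations is always injective. The equations involve all of $L$, including its indefinite matrices. This supplies the information that is missing in example (b).

To our knowledge, all earlier superlinear results with polynomial cost per step need a regularity hypothesis. Recent work relies on weakened second-order and constraint conditions [1, 8], or on Lipschitz error bounds [5, 10]. Without such hypotheses, Renegar's real-algebraic algorithm [19] has a $\log\log(1/\varepsilon)$ dependence on the accuracy, multiplied by a factor exponential in the dimension. The cost of deflating a multiple root [13, 14] grows with the multiplicity or the depth of the root.

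Several ideas that we use have precedents.

- Fractional decay rates along central paths are studied in [2, 6, 20].
- Grouping variables by scale and solving least-squares problems goes back to Vavasis and Ye [23] for linear programming.
- Theorem 1 is an analogue of the smooth parametrization of unstable strata by flags in geometric invariant theory [11]. We use no result from that theory.

Facial reduction [7] is the usual remedy for degeneracy, and completion problems can require many reduction steps [22]. Each step is an auxiliary SDP that may itself be degenerate. Our equations determine the final face without solving those problems.

Section 2 analyzes the path, and Section 3 constructs the regular system. Section 4 gives the algorithm and its convergence. Section 5 treats EDM optimization, and Section 6 concludes.

**Notation.** Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. For a square matrix $\xi$ and a symmetric matrix $B$, put $\xi\cdot B:=\xi B+B\xi^T$. The adjoint of $B\mapsto\xi\cdot B$ is $B\mapsto\xi^T\cdot B$. In (1.3) we assume $n\ge2$ and $m:=\dim L\ge1$. Logarithms are to base two, except in $\log\det$.

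## 2 Analysis of a Central Path

### 2.1 The Path

For $0<\mu\le1$, let $Y(\mu)$ minimize

$$\varphi_\mu(Y):=\mu\operatorname{tr}Y-\log\det Y\qquad\text{over }Y\in I+L^\perp,\quad Y\succ0.$$

The function is strictly convex with compact level sets, so the minimizer exists and is unique for every $L$. With $X(\mu):=Y(\mu)^{-1}$, it is characterized by

$$X-\mu I\in L,\qquad Y-I\in L^\perp,\qquad XY=I. \tag{2.1}$$

In particular, $X(1)=Y(1)=I$. The path is smooth by the implicit function theorem. It is also semialgebraic, so its entries have convergent Puiseux expansions at $\mu=0$ [3]. Define the local norm

$$\|B\|_\mu:=\|Y(\mu)^{1/2}B\,Y(\mu)^{1/2}\|.$$

**Proposition 1** *The following statements hold.*

*(i) $\operatorname{tr}X+\mu\operatorname{tr}Y\le2n$.*

*(ii) $-2nX\preceq\mu X'\preceq2nX$, where $X'=dX/d\mu$.*

*(iii) The limit $\overline X:=\lim_{\mu\downarrow0}X(\mu)$ exists and has maximum rank in $L\cap\mathcal S^n_+$.*

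*Proof.* Expanding $\langle X-\mu I,Y-I\rangle=0$ gives $\operatorname{tr}X+\mu\operatorname{tr}Y=n(1+\mu)$. This proves (i).

Differentiating (2.1) gives $X'-I\in L$ and $YX'Y\in L^\perp$. For $H=Y^{1/2}X'Y^{1/2}$, orthogonality reads $\|H\|^2=\langle H,Y\rangle$. Hence $\|H\|\le\|Y\|\le2n/\mu$, which proves (ii).

The path is bounded and semialgebraic, so it has a limit, and the limit lies in $L\cap\mathcal S^n_+$. Every $P\in L\cap\mathcal S^n_+$ satisfies $\langle P,Y\rangle=\operatorname{tr}P$. Therefore $P\preceq(\operatorname{tr}P)X(\mu)$, and in the limit $P\preceq(\operatorname{tr}P)\overline X$. □

### 2.2 Decay Exponents

The next result shows that one fixed basis describes the path at every scale.

**Proposition 2** *There exist*

- *an orthonormal basis $\bar u_1,\dots,\bar u_n$ of $\mathbb R^n$ and numbers $0\le a_1\le\dots\le a_n\le1$,*
- *an orthonormal basis $\bar B_1,\dots,\bar B_m$ of $L$ and numbers $d_1\ge\dots\ge d_m$, each of the form $(a_i+a_l)/2$,*
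- *a constant $\chi\ge1$,*

*such that, for all $0<\mu\le1$, all $v=\sum_ic_i\bar u_i$ and all $B=\sum_jc_j\bar B_j$,*

$$\chi^{-1}\sum_i\mu^{a_i}c_i^2\le v^TX(\mu)v\le\chi\sum_i\mu^{a_i}c_i^2, \tag{2.2}$$

$$\chi^{-1}\sum_j\mu^{-2d_j}c_j^2\le\|B\|_\mu^2\le\chi\sum_j\mu^{-2d_j}c_j^2. \tag{2.3}$$

*Moreover,*

$$\bar u_i^T\bar B_j\bar u_l=0\qquad\text{whenever }a_i+a_l>2d_j. \tag{2.4}$$

*Proof.* For $v\ne0$, the function $v^TX(\mu)v$ is asymptotic to a positive multiple of a power of $\mu$. The exponent lies in $[0,1]$ by Proposition 1(i). Since $X(\mu)\succ0$, the sets

$$G_a:=\{v:\ v^TX(\mu)v=O(\mu^a)\text{ as }\mu\downarrow0\}$$

form a decreasing chain of subspaces. Choose an orthonormal basis and exponents with $G_a=\operatorname{span}\{\bar u_i:a_i\ge a\}$ for all $a$, and work in this basis.

Put $\Lambda=\operatorname{Diag}(a_i/2)$, $\Delta=\operatorname{Diag}(\mu^{a_i/2})$ and $Z(\mu)=\Delta^{-1}X(\mu)\Delta^{-1}$. The matrix $Z(\mu)$ is positive definite with bounded diagonal. Its Puiseux expansion shows that $Z(\mu)\to Z_0\succeq0$ and $\mu Z'(\mu)\to0$. We have

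$$\Delta^{-1}(\mu X')\Delta^{-1}=\mu Z'+\Lambda Z+Z\Lambda.$$

Proposition 1(ii) therefore gives

$$M:=2nZ_0-\Lambda Z_0-Z_0\Lambda\succeq0.$$

If $Z_0v=0$, then $v^TMv=0$. Hence $Mv=0$, which means $Z_0\Lambda v=0$. Thus $\ker Z_0$ is invariant under $\Lambda$.

Suppose this kernel is nonzero. It then contains an eigenvector $v$ of $\Lambda$, say with eigenvalue $a/2$. This vector satisfies $v^TX(\mu)v=o(\mu^a)$, so $v\in G_{a'}$ for some $a'>a$. But $v$ is orthogonal to $G_{a'}$, a contradiction. Hence $Z_0\succ0$, and (2.2) holds for small $\mu$.

Give the position $(i,l)$ the *degree* $(a_i+a_l)/2$. Let $L_d$ consist of the matrices in $L$ that vanish at all positions of degree greater than $d$. Choose an orthonormal basis of $L$ and numbers $d_j$ with $L_d=\operatorname{span}\{\bar B_j:d_j\le d\}$ for all $d$. This gives (2.4).

As $\mu\downarrow0$, the matrix $\mu^{d_j}\Delta^{-1}\bar B_j\Delta^{-1}$ tends to the part of $\bar B_j$ of degree $d_j$. These limits are linearly independent. Indeed, parts of different degrees have disjoint supports. A dependence within one degree $d$ would produce a nonzero combination of the corresponding $\bar B_j$ in some $L_{d'}$ with $d'<d$, which is impossible.

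Since $Z_0\succ0$, the norm $\|B\|_\mu$ is comparable to $\|\Delta^{-1}B\Delta^{-1}\|$. This proves (2.3) for small $\mu$. By continuity, both estimates extend to $(0,1]$ after $\chi$ is enlarged. □

Let $\gamma$ be the smallest positive difference between two members of

$$\{0,1\}\cup\{(a_i+a_l)/2:\ 1\le i,l\le n\}.$$

The parameters $\chi$ and $\gamma$ enter only the analysis. The algorithm does not need them.

### 2.3 Adapted Bases

Put $K:=2^{n^2}\chi$. From now on, $s\lesssim t$ means $s\le K^ct$ for an absolute constant $c$, and $s\asymp t$ means $s\lesssim t\lesssim s$.

Call a basis *balanced* if its matrix with respect to an orthonormal basis, and the inverse of that matrix, have spectral norm at most $K^4$. Call bases $(u_i)$ of $\mathbb R^n$ and $(B_j)$ of $L$ *adapted* if $u_i\in G_{a_i}$ and $B_j\in L_{d_j}$ for all $i,j$.

**Lemma 1** *Let $(u_i)$ and $(B_j)$ be adapted and balanced, and let $R=[u_1,\dots,u_n]$. Then (2.4) holds for these bases. For $0<\mu\le1$, the matrix $\Gamma:=X(\mu)^{1/2}R\Delta^{-1}$ satisfies $\|\Gamma\|,\|\Gamma^{-1}\|\lesssim1$, and*

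$$\Big\|\sum_jc_jB_j\Big\|_\mu^2\asymp\sum_j\mu^{-2d_j}c_j^2, \tag{2.5}$$

$$\|C\|_\mu^2\asymp\sum_{i,l}\mu^{-a_i-a_l}(u_i^TCu_l)^2\qquad\text{for all }C\in\mathcal S^n. \tag{2.6}$$

*Proof.* By (2.4), a matrix in $L_d$ vanishes as a bilinear form on $G_a\times G_{a'}$ when $a+a'>2d$. This gives the first claim.

Write $u_i=\sum_lT_{li}\bar u_l$. Both $T$ and $T^{-1}$ vanish at the positions $(l,i)$ with $a_l<a_i$. Passing to $\Delta T^{\pm1}\Delta^{-1}$ therefore does not increase the size of any entry. Together with (2.2), this bounds $\Gamma$ and $\Gamma^{-1}$. The same argument derives (2.5) from (2.3).

Finally, (2.6) follows from the identity $\Delta^{-1}R^TCR\Delta^{-1}=\Gamma^TY^{1/2}CY^{1/2}\Gamma$. □

## 3 Regularity Without Constraint Qualifications

### 3.1 A Rigidity Inequality

We first show that an infinitesimal change of coordinates that nearly preserves the data of (2.1) also nearly preserves its solution.

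**Lemma 2** *Fix $\mu\in(0,1]$ and $\xi\in\mathbb R^{n\times n}$, and put $\eta=Y^{1/2}\xi X^{1/2}$. Suppose that*

$$\min_{C\in L}\|\xi\cdot B-C\|_\mu\le\kappa\|B\|_\mu\qquad\text{for all }B\in L.$$

*Then*

$$\|\eta+\eta^T\|\le6n\kappa+\mu\|\xi+\xi^T\|_\mu+\|X^{1/2}(\xi+\xi^T)X^{1/2}\|\le6n\kappa+4n\|\xi\|. \tag{3.1}$$

*Proof.* Let $\widehat L=Y^{1/2}LY^{1/2}$. The hypothesis says that $\operatorname{dist}(\eta\cdot B,\widehat L)\le\kappa\|B\|$ for all $B\in\widehat L$. By (2.1),

$$I-\mu Y\in\widehat L,\qquad I-X\in\widehat L^\perp.$$

Both matrices have norm at most $3n$. Write $H=\eta+\eta^T$ in two ways:

$$H=\eta\cdot(I-\mu Y)+\mu\,\eta\cdot Y=\eta^T\cdot(I-X)+\eta^T\cdot X.$$

The first expression shows that the component of $H$ in $\widehat L^\perp$ has norm at most $3n\kappa+\mu\|\eta\cdot Y\|$. For a unit matrix $B\in\widehat L$,

$$\langle\eta^T\cdot(I-X),B\rangle=\langle I-X,\eta\cdot B\rangle\le3n\kappa.$$

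The second expression therefore bounds the component of $H$ in $\widehat L$ by $3n\kappa+\|\eta^T\cdot X\|$. Finally,

$$\eta\cdot Y=Y^{1/2}(\xi+\xi^T)Y^{1/2},\qquad\eta^T\cdot X=X^{1/2}(\xi+\xi^T)X^{1/2}.$$

This proves the first inequality. The second follows from Proposition 1(i). □

We use the lemma together with the identity

$$\|\eta+\eta^T\|^2=2\|\eta\|^2+2\operatorname{tr}(\xi^2). \tag{3.2}$$

Taking $\xi$ diagonal gives a lower bound on $\gamma$.

**Proposition 3** *The exponents $a_i$ are rational with a common denominator at most $8^{n/2}$. Consequently, $\gamma\ge4^{-n}$.*

*Proof.* Consider all equations of the forms $a_i+a_l=a_p+a_q$, $a_i=0$ and $a_i=1$ that the exponents satisfy. Let $\beta\in\mathbb R^n$ solve the corresponding homogeneous system, and put $\xi=\sum_i\beta_i\bar u_i\bar u_i^T$.

The map $B\mapsto\xi\cdot B$ multiplies all entries of a given degree by the same number. Hence $\xi\cdot\bar B_j$ is a multiple of $\bar B_j$ plus entries of degree at most $d_j-\gamma$. By (2.5) and (2.6), Lemma 2 applies with $\kappa=O(\mu^\gamma)$.

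Since $\beta_i=0$ when $a_i\in\{0,1\}$, estimate (2.2) shows that the other two terms in the middle of (3.1) also tend to zero with $\mu$. By (3.2), $\sum_i\beta_i^2=0$.

The system thus has rank $n$. Its rows are integer vectors of norm at most $\sqrt8$, and its right-hand side is integral. Cramer's rule and Hadamard's inequality give the bound on the denominator. It follows that $\gamma\ge\frac128^{-n/2}\ge4^{-n}$. □

### 3.2 A Regular System of Equations

Let $(u_i)$ and $(B_j)$ be bases of $\mathbb R^n$ and $L$. Introduce unknowns $z=(s_{il},t_{jp})$ and define

$$u_i(z):=u_i+\sum_{l:\,a_l<a_i}s_{il}u_l,\qquad B_j(z):=B_j+\sum_{p:\,d_p>d_j}t_{jp}B_p. \tag{3.3}$$

We ask these corrected bases to satisfy (2.4):

$$\Phi(z):=\Big(u_i(z)^TB_j(z)\,u_l(z)\Big)_{(i,l,j):\ a_i+a_l>2d_j}=0. \tag{3.4}$$

There are at most $mn^2$ equations, of degree at most three, in at most $n^2+m^2$ unknowns.

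**Theorem 1** *Suppose that $(u_i)$ and $(B_j)$ are balanced, and that the bases $u_i^*:=u_i(z^*)$ and $B_j^*:=B_j(z^*)$ are balanced and adapted. Then $\Phi(z^*)=0$, and for an absolute constant $c$,*

$$\|\Phi'(z^*)\dot z\|\ge K^{-c/\gamma}\|\dot z\|\qquad\text{for every direction }\dot z.$$

*Proof.* Lemma 1 gives $\Phi(z^*)=0$. Fix $\dot z$, and put $\omega=\|\dot z\|$ and $\rho=\|\Phi'(z^*)\dot z\|$. Let $\dot u_i$ and $\dot B_j$ be the derivatives of (3.3) in this direction. Because (3.3) is triangular,

$$\dot u_i\in\operatorname{span}\{u_l^*:a_l<a_i\},\qquad\dot B_j\in\operatorname{span}\{B_p^*:d_p>d_j\}. \tag{3.5}$$

Define $\xi$ by $\xi^Tu_i^*=\dot u_i$. Then $\xi$ is nilpotent, and

$$\omega\asymp\|\xi\|+\max_j\|\dot B_j\|.$$

Let $\mu\in(0,1]$ be a parameter to be chosen, and put $\epsilon=\omega+\rho/\mu$.

*Step 1: $\xi$ nearly preserves $L$.* Put $C_j=\xi\cdot B_j^*+\dot B_j$. The numbers $(u_i^*)^TC_ju_l^*$ with $a_i+a_l>2d_j$ are the components of $\Phi'(z^*)\dot z$. The remaining ones have size $\lesssim\omega$. All degrees lie in $[0,1]$, so (2.6) gives

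$$\|C_j\|_\mu\lesssim\mu^{-d_j}\omega+\mu^{-1}\rho\le\mu^{-d_j}\epsilon. \tag{3.6}$$

Since $\dot B_j\in L$, estimates (2.5) and (3.6) show that Lemma 2 applies with $\kappa\lesssim\epsilon$. Nilpotency gives $\operatorname{tr}(\xi^2)=0$. Hence (3.1) and (3.2) yield

$$\|\eta\|\lesssim\epsilon. \tag{3.7}$$

*Step 2: a bound on $\xi$.* Take $R$ and $\Gamma$ from Lemma 1 for the basis $(u_i^*)$. Then

$$\Gamma^{-1}\eta^T\Gamma=\Delta\,(R^{-1}\xi^TR)\,\Delta^{-1}.$$

By (3.5), the matrix $R^{-1}\xi^TR$ is supported on the positions $(l,i)$ with $a_l<a_i$. Conjugation by $\Delta$ multiplies each such entry by $\mu^{(a_l-a_i)/2}\ge\mu^{-\gamma}$. Therefore $\|\xi\|\lesssim\mu^\gamma\epsilon$.

*Step 3: a bound on $\dot B_j$.* By (2.5), (3.6) and (3.7),

$$\|\dot B_j\|_\mu\le\|C_j\|_\mu+2\|\eta\|\,\|B_j^*\|_\mu\lesssim\mu^{-d_j}\epsilon.$$

On the other hand, (2.5) and (3.5) give $\|\dot B_j\|\lesssim\mu^{d_j+\gamma}\|\dot B_j\|_\mu$. Hence $\|\dot B_j\|\lesssim\mu^\gamma\epsilon$.

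Steps 2 and 3 show that $\omega\le K^{c_1}\mu^\gamma(\omega+\rho/\mu)$ for an absolute constant $c_1$. The choice $\mu=(2K^{c_1})^{-1/\gamma}$ gives $\omega\le\rho/\mu$, which proves the theorem. □

*Example 1* Return to example (b). Solving (2.1) gives $X_{12}=X_{23}=0$ and

$$X_{11}=1+\mu y^2,\qquad X_{22}=\frac1{1+y},\qquad X_{13}=\mu y,\qquad X_{33}=\mu,$$

where $y\ge0$ solves $(1+y)(1+2y)=1/\mu$. Thus $a=(0,\frac12,1)$.

Let $E_{il}$ have ones at positions $(i,l)$ and $(l,i)$ and zeros elsewhere. The standard basis of $\mathbb R^3$ is adapted. So is the basis $E_{23},\ 2E_{22}+E_{13},\ E_{12},\ E_{11}$ of $L$, with degrees $\frac34,\frac12,\frac14,0$.

After the $\dot t_{jp}$ are eliminated, the linearized equations for $E_{11}$ give only $\dot s_{31}=0$. Those for $E_{12}$ give $\dot s_{21}=\dot s_{32}$, and those for $E_{23}$ give $\dot s_{32}=0$. The two indefinite matrices remove the singularity.

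## 4 Convergence Analysis

### 4.1 Two Standard Procedures

**Path following.** For $Y\in I+L^\perp$ with $Y\succ0$, the Newton direction $H$ for $\varphi_\mu$ is defined by

$$H\in L^\perp,\qquad Y^{-1}-Y^{-1}HY^{-1}-\mu I\in L.$$

Start from $Y^0=I$ and put $\mu_i=(1-\frac1{8n})^i$. Obtain $Y^i$ from $Y^{i-1}$ by one full Newton step for $\varphi_{\mu_i}$. At $Y=Y^k$ and $\mu=\mu_k$, compute $H$ once more and set $X^k:=Y^{-1}-Y^{-1}HY^{-1}$.

**Lemma 3** *We have $X^k-\mu_kI\in L$ and $\frac12X(\mu_k)\preceq X^k\preceq2X(\mu_k)$.*

*Proof.* The first claim holds by the definition of $H$. Let $\nu=\|Y^{-1/2}HY^{-1/2}\|$ be the Newton decrement. We use two properties of self-concordant functions, valid for $\nu<1$ [16, Section 4.1]. A full Newton step is feasible and has decrement at most $\nu^2/(1-\nu)^2$. The minimizer lies within $\nu/(1-\nu)$ of $Y$ in the local norm at $Y$.

The decrement is the norm of the projection of $\mu Y-I$ onto $Y^{-1/2}L^\perp Y^{-1/2}$. Replacing $\mu_{i-1}$ by $\mu_i$ increases it by at most $\sqrt n/(8n)\le1/8$. By induction, it is at most $1/4$ before each step and at most $1/9$ after it. Thus

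$$\tfrac67Y^k\preceq Y(\mu_k)\preceq\tfrac87Y^k,\qquad\tfrac78(Y^k)^{-1}\preceq X^k\preceq\tfrac98(Y^k)^{-1},$$

and the second claim follows. □

**Pivoted orthogonalization.** Let $q$ be a positive definite quadratic form on a space with a given basis. Select a remaining basis vector $v_i$ with the largest value of $q$. Replace every other remaining vector $w$ by $w-\frac{q(w,v_i)}{q(v_i)}v_i$, and repeat. The resulting basis is $q$-orthogonal, and the values $q(v_i)$ are nonincreasing.

All multipliers have size at most one. In dimension $\ell$, the change of basis and its inverse therefore have spectral norm at most $\ell2^\ell$.

In $\mathbb R^n$ we start from the standard basis. In $L$ we start from an orthogonal basis in which the largest absolute entry of each matrix is one. In both cases the resulting basis matrix and its inverse have spectral norm at most $K^3$. No square roots are needed.

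### 4.2 The Algorithm

**Algorithm 1** (input: a basis of $L$ and an integer $k\ge1$)

1. Compute $X^k$ by path following. Put $\mu=\mu_k$ and $\theta=2^{\lceil\sqrt k\rceil}$.
2. Apply pivoted orthogonalization to $v^TX^kv$ on $\mathbb R^n$. Call the basis $(u_i)$ and the values $\lambda_i$.
3. Apply it to $h(B):=\operatorname{tr}\big((X^k)^{-1}B(X^k)^{-1}B\big)$ on $L$. Call the basis $(B_j)$ and the values $h_j$.
4. Form (3.3) and (3.4), replacing the unknown comparisons by these tests:

   | Comparison | Test |
   |---|---|
   | $a_l<a_i$ | $\lambda_l>\theta\lambda_i$ |
   | $d_p>d_j$ | $h_p>\theta h_j$ |
   | $a_i+a_l>2d_j$ | $\theta\lambda_i\lambda_lh_j<1$ |

5. Starting from $z^0=0$, take $k$ Gauss–Newton steps
   $$z^{i+1}=z^i-\big(\Phi'(z^i)^T\Phi'(z^i)\big)^{-1}\Phi'(z^i)^T\Phi(z^i).$$
   Leave $z^i$ unchanged if there are no unknowns or the matrix is singular.
6. Write $X^k-\mu I=\sum_jc_jB_j$. Return
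   $$\widehat X=\sum_{j:\,h_j<\theta}c_jB_j(z^k),\qquad r=|\{i:\theta\lambda_i>1\}|.$$

Every linear system has $O(n^4)$ rows and columns. The algorithm therefore uses $O(kn^{12})$ arithmetic operations and comparisons.

**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let $L$ be any subspace, with parameters $\chi$ and $\gamma$ as in Section 2.2, and let*

$$k\ge c_0\Big(\frac{n^2+\log\chi}{\gamma}\Big)^2.$$

*Then $r$ is the maximum rank in $L\cap\mathcal S^n_+$. Moreover, there is a matrix $X^*\in L\cap\mathcal S^n_+$ of rank $r$, with nonzero eigenvalues in $[1/(4\chi),5n]$, such that*

$$\|\widehat X-X^*\|\le2^{-2^k}.$$

*Proof.* We have $\mu\le e^{-k/(8n)}$ and $\log K=n^2+\log\chi$. Given any absolute constant $c$, a large enough $c_0$ therefore ensures

$$K^c\le\theta\le K^{-c}\mu^{-\gamma},\qquad\mu^\gamma\le K^{-c/\gamma}. \tag{4.1}$$

We take $c$ large enough for the finitely many estimates below.

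*Step 1: the tests are correct.* By Lemma 3, the two forms used by the algorithm agree with those in (2.2) and (2.3) up to a factor of four. The computed bases diagonalize these forms and are balanced. The Courant–Fischer theorem gives

$$\lambda_i\asymp\mu^{a_i},\qquad h_j\asymp\mu^{-2d_j}. \tag{4.2}$$

By (4.1) and the definition of $\gamma$, each test in step 4 of the algorithm is equivalent to the comparison it replaces. Likewise, $h_j<\theta$ exactly when $d_j=0$, and $\theta\lambda_i>1$ exactly when $a_i=0$.

By (2.2), the range of $\overline X$ is $V:=\operatorname{span}\{\bar u_i:a_i=0\}$. Proposition 1(iii) now shows that $r$ is the maximum rank.

*Step 2: there is a nearby regular root.* Apply (2.2) to $u_i$ and use (4.2). If $a_l<a_i$, then

$$|\bar u_l^Tu_i|\lesssim\mu^{(a_i-a_l)/2}\le\mu^\gamma.$$

Hence the orthogonal projection $u_i^\circ$ of $u_i$ onto $G_{a_i}$ satisfies $\|u_i-u_i^\circ\|\lesssim\mu^\gamma$.

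Fix $i$. By (4.1), the vectors

$$\{u_l:a_l<a_i\}\ \cup\ \{u_l^\circ:a_l\ge a_i\}$$

are a small perturbation of $(u_l)$ and form a balanced basis. Expand $u_i^\circ-u_i$ in this basis. The coefficients $s_{il}^*$ of the first group have size $\lesssim\mu^\gamma$, and they satisfy

$$u_i+\sum_{l:\,a_l<a_i}s_{il}^*u_l\in G_{a_i}.$$

The same argument, with (2.3) in place of (2.2), applies to the $B_j$. We obtain $z^*$ with $\|z^*\|\lesssim\mu^\gamma$ for which the corrected bases are adapted and balanced. By Theorem 1, $\Phi(z^*)=0$, and $\|\Phi'(z^*)\dot z\|\ge\sigma\|\dot z\|$ for all $\dot z$, where $\sigma=K^{-c_2/\gamma}$ and $c_2$ is absolute.

*Step 3: quadratic convergence.* On the unit ball, $\Phi'$ has a Lipschitz constant $M$ with $1\le M\lesssim1$. By (4.1), $\|z^*\|\le\sigma/(4M)$.

Suppose that $\|z^i-z^*\|\le\sigma/(4M)$. Then $\Phi'(z^i)$ is injective, and its pseudoinverse has spectral norm at most $2/\sigma$. Since

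$$z^{i+1}-z^*=\Phi'(z^i)^\dagger\big(\Phi(z^*)-\Phi(z^i)-\Phi'(z^i)(z^*-z^i)\big),$$

we get

$$\|z^{i+1}-z^*\|\le\frac M\sigma\|z^i-z^*\|^2.$$

Induction gives $\|z^k-z^*\|\le4^{-2^k}$.

*Step 4: the output.* We have $h(X^k)=n$, and Proposition 1(i) gives $h(\mu I)\lesssim1$. The $B_j$ are $h$-orthogonal, so $\sum_jc_j^2h_j\lesssim1$. Hence $|c_j|\lesssim\mu^{d_j}$. Define

$$X^*:=\sum_{j:\,d_j=0}c_jB_j(z^*).$$

Then $\|X^*-X^k\|\lesssim\mu^\gamma$. Also $X^*\in L_0$, so $X^*$ annihilates $V^\perp$.

On unit vectors of $V$, the form of $X^k$ takes values in $[1/(2\chi),4n]$. By (4.1), the form of $X^*$ takes values in $[1/(4\chi),5n]$ there. Thus $X^*$ is positive semidefinite of rank $r$, with eigenvalues as stated.

Finally, $\|\widehat X-X^*\|\lesssim4^{-2^k}$. The lower bound on $k$ makes this at most $2^{-2^k}$. □

### 4.3 General Semidefinite Programs

We use Ramana's exact duality theorem [18] in the following form. From the data of (1.2), one can write down a maximization SDP of polynomial size in polynomially many operations. Each of its feasible objective values is a lower bound for (1.2). It attains the optimal value of (1.2) whenever that value is finite.

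**Theorem 3** *There is an algorithm that, given (1.2) and $k\ge1$, returns a point $x^k$ after at most $k\cdot\mathrm{poly}(\text{dimensions})$ exact arithmetic operations and comparisons. If (1.2) has an optimal solution, then there is a threshold $k_0$, depending on the data, such that*

$$\operatorname{dist}(x^k,\ \text{optimal set})\le2^{-2^k}\qquad\text{for all }k\ge k_0.$$

*Proof.* Combine the constraints of (1.2), those of Ramana's dual, and the equality of the two objectives. Write each equation as two inequalities. The result is a block-diagonal inequality

$$M_0+\mathcal M(x,y)\succeq0$$

of polynomial size, with $\mathcal M$ linear and with $A(x)$ as one block. Its solution set projects onto the optimal set of (1.2). Let

$$L=\{\operatorname{Diag}(\tau M_0+\mathcal M(x,y),\ \tau):\ x,y,\tau\text{ arbitrary}\}.$$

Since $A_1,A_2,\dots$ are independent, $\tau$ and $x$ are linear functions on $L$. Run Algorithm 1 with parameter $k+1$. Return $x(\widehat X)/\tau(\widehat X)$, or zero if the denominator vanishes.

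The cone $L\cap\mathcal S^n_+$ contains a matrix with $\tau=1$. Hence every matrix of maximum rank in it has $\tau>0$. For large $k$, take $X^*$ from Theorem 2. Since $\tau(X^*)$ is a nonzero eigenvalue of $X^*$, it is at least $1/(4\chi)$.

The point $x(X^*)/\tau(X^*)$ is optimal. Its distance from the output is at most $C\,2^{-2^{k+1}}$, where $C$ depends only on the data. For large $k$, this is at most $2^{-2^k}$. □

Two comments on the theorem follow.

(i) The threshold need not be known. Running the algorithm for $k=1,2,4,\dots$ changes the total work by a constant factor. This gives a single sequence whose distance to the optimal set decreases R-quadratically, at polynomial cost per iteration.

(ii) The order $\log\log(1/\varepsilon)$ cannot be improved by algorithms with rational constants. A $2\times2$ SDP with integer data can have the unique solution $\sqrt2$. After $T$ rational operations, the output has denominator at most $2^{2^{O(T)}}$, so its error is at least $2^{-2^{O(T)}}$.

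## 5 Implication for EDM Optimization

Let $\mathcal G$ be the graph on $\{1,\dots,N\}$ whose edges are the pairs in $F$ and the pairs with $W_{ij}>0$.

**Theorem 4** *Suppose that (1.1) is feasible. Let $f=f_1$ or $f=f_2$, or let $f=f_3$ with $\mathcal G$ connected. Then (1.1) has an optimal solution. Moreover, $k\,N^{O(1)}$ exact arithmetic operations and comparisons produce a matrix within $2^{-2^k}$ of the optimal set, for all $k$ beyond a threshold that depends on the data.*

*Proof.* We first prove that the minimum is attained. For $f_1$ and $f_2$, the edge lengths of $\mathcal G$ are bounded along a minimizing sequence. Translate each connected component so that one of its points is at the origin. This preserves the objective and the constraints, and it makes the configurations bounded. A subsequence converges to a minimizer.

For $f_3$, connectivity and the triangle inequality bound $\sum_{i<j}D_{ij}$ by a constant times the largest squared edge length. The edges in $F$ have fixed lengths, and $f_1$ grows quadratically in the other squared edge lengths. Hence $f_3$ is coercive on the feasible set.

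We next write (1.1) in the form (1.2). Take the entries $D_{ij}$ with $i<j$ as variables, and put $J=I-\frac1N\mathbf 1\mathbf 1^T$. Membership in $\mathcal D^N$ is equivalent to $-JDJ\succeq0$. Each fixed distance is a pair of linear inequalities.

For $f_1$ and $f_3$, replace each squared residual by a new variable $p_{ij}$. For $f_2$, use the objective $\sum_{i<j}W_{ij}(D_{ij}-2\delta_{ij}q_{ij})$. The respective constraints are

$$\begin{bmatrix}p_{ij}&D_{ij}-\delta_{ij}^2\\D_{ij}-\delta_{ij}^2&1\end{bmatrix}\succeq0,\qquad\begin{bmatrix}D_{ij}&q_{ij}\\q_{ij}&1\end{bmatrix}\succeq0.$$

Since $W_{ij},\delta_{ij}\ge0$, minimizing over the new variables recovers $f$ up to a constant. The coefficient matrices are linearly independent, and the SDP has $O(N^2)$ variables and order $O(N^2)$. Its optimal set projects onto that of (1.1). Apply Theorem 3 with parameter $k+1$ to absorb the change of norm. □

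For the stress, this gives an interior-point phase followed by a quadratically convergent Newton-type phase. It needs neither of the positivity assumptions H1 and H2 of [9], and optimal points may coincide.

Taking $W=0$ covers every feasible EDM completion problem, whatever its singularity degree. With $f_3$, it also covers MVU with exact distance constraints on a connected graph.

## 6 Conclusion

In exact arithmetic, the existence of an optimal solution is enough for quadratic convergence at polynomial cost per step in semidefinite programming. Constraint nondegeneracy can fail in EDM optimization, but the larger system (3.4) is regular for every subspace $L$.

The result has limits. We give no polynomial bound on $\log\chi$, and Proposition 3 bounds $1/\gamma$ only exponentially. The theorems therefore do not show that SDP can be solved exactly in polynomial time. We have not analyzed rounding errors or tested an implementation, and the linear systems are large. Nonconvex models, such as the correlation calibration problem in [9], are not covered.

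Two questions remain open. The first is whether the dependence on $\gamma$ in Theorem 2 can be made logarithmic. The second is whether the sparsity of a distance graph can reduce (3.4) to a size suitable for computation.

## References

1. C. Bao, C. Ding, F. Feng and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362, 2026.
2. S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM J. Appl. Algebra Geom., 6 (2022), 299–318.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. Z. X. Chan and D. F. Sun, *Constraint nondegeneracy, strong regularity and nonsingularity in semidefinite programming*, SIAM J. Optim., 19 (2008), 370–396.
5. V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611, 2022.
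6. J. X. da Cruz Neto, O. P. Ferreira and R. D. C. Monteiro, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Math. Program., 103 (2005), 487–514.
7. D. Drusvyatskiy and H. Wolkowicz, *The many faces of degeneracy in conic optimization*, arXiv:1706.03705, 2017.
8. F. Feng, C. Ding and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.
9. S. Guo, H.-D. Qi and L. Zhang, *Perturbation analysis of the Euclidean distance matrix optimization problem and its numerical implications*, Comput. Optim. Appl., 86 (2023).
10. J. Hu, T. Tian, S. Pan and Z. Wen, *On the local convergence of the semismooth Newton method for composite optimization*, arXiv:2211.01127, 2022.
11. F. C. Kirwan, *Cohomology of Quotients in Symplectic and Algebraic Geometry*, Princeton University Press, 1984.
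12. M. Kojima, M. Shida and S. Shindoh, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Program., 80 (1998), 129–160.
13. G. Lecerf, *Quadratic Newton iteration for systems with multiplicity*, Found. Comput. Math., 2 (2002), 247–293.
14. A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), 111–122.
15. Z.-Q. Luo, J. F. Sturm and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), 59–81.
16. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
17. H.-D. Qi, *A semismooth Newton method for the nearest Euclidean distance matrix problem*, SIAM J. Matrix Anal. Appl., 34 (2013), 67–93.
18. M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Program., 77 (1997), 129–162.
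19. J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), 1008–1025.
20. S. Sremac, H. J. Woerdeman and H. Wolkowicz, *Error bounds and singularity degree in semidefinite programming*, SIAM J. Optim., 31 (2021), 812–836.
21. J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), 1228–1248.
22. S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim., 27 (2017), 986–1009.
23. S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), 79–120.
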